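\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Inference of a Strong Repulsive Pattern in the Hopfield Model:\\
the Threshold of Principal Component Analysis from Worst-Case Lattice Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many configurations an efficient algorithm needs to find a repulsive pattern in the generalized Hopfield model with $N$ binary spins. The model has no fields and one pattern, with mean squared component $N^a$, $0<a<1$, so that all couplings vanish for large $N$. The components are proportional to independent discrete Gaussian integers of width $N^\kappa$. Exhaustive search finds the direction of the pattern from $\alpha N$ configurations when $\alpha>2\kappa/a$, and Principal Component Analysis finds it when $\alpha>1$. We prove that the latter threshold is optimal if lattice problems are hard in the worst case: a polynomial-time algorithm reaching even a small overlap from $N-N^{2/3}$ configurations would give a polynomial-time quantum algorithm approximating those problems within polynomial factors. The proof rests on a procedure that samples the Hopfield model from the sole knowledge of a random subspace containing the pattern. We also show, under the symmetric external Diffie--Hellman assumption, that one repulsive pattern with exponentially large components prevents learning the energy function in polynomial time from any polynomial number of configurations.
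\end{abstract}

\maketitle

\section{Introduction}

Inferring the interactions between many variables requires both data and computing time. The two resources are not equivalent: a data set may determine the interactions while no fast algorithm is able to extract them. Statistical mechanics predicts precise boundaries for such hard phases in many inference problems \cite{lkz}. It is much more difficult to show that a boundary holds for all efficient algorithms, even under an accepted assumption of complexity theory.

We address this question for the generalized Hopfield model, which Cocco, Monasson and Sessak used to connect Boltzmann Machine learning with Principal Component Analysis (PCA) \cite{cms}. Attractive patterns correspond to the largest eigenvalues of the correlation matrix, and repulsive patterns to the smallest. Suppose that a pattern produces an eigenvalue $L$ under perfect sampling. PCA is expected to see it in $B=\alpha N$ configurations of $N$ spins when $\alpha$ exceeds the retarded learning threshold $\alpha_c=(L-1)^{-2}$ \cite{cms,wn,bbp}. For a strong attractive pattern $\alpha_c$ is close to zero. For a strong repulsive pattern $L\to0$, and $\alpha_c\to1$. When $B<N$ the correlation matrix has a large kernel, and it was suggested in the conclusion of \cite{cms} that repulsive patterns could then be hard to extract. Yet each configuration carries a lot of information about a strong pattern. Is the threshold a defect of PCA, or is it shared by every fast method?

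Two kinds of evidence were available, mainly for Gaussian data. First, exhaustive search is known to beat PCA for some discrete priors \cite{pwbm}, while low-degree polynomials fail below the PCA threshold \cite{bkw}. These results are sharp, but concern a restricted class of algorithms. Secondly, reductions from planted clique apply to all efficient algorithms \cite{br,bb,bh}. They start from an average-case conjecture, and do not determine the constant in the threshold. Worst-case lattice problems have been reduced to other statistical tasks, such as learning Gaussian mixtures \cite{brst,gvv} or finding solutions of number partitioning and of the symmetric perceptron \cite{vv}. We know of no earlier reduction from a worst-case problem that locates a PCA threshold with its constant.

In this paper we give such a reduction, for binary spins and one strong repulsive pattern with finely quantized components. If lattice problems are hard for quantum computers, the computational threshold is exactly $\alpha=1$. Exhaustive search succeeds at a ratio $\alpha$ that can be made arbitrarily small by the choice of the quantization.

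We then turn to patterns of unrestricted amplitude. Any Ising model can be learned in total variation from $O(N^2)$ configurations \cite{dmr}, but the guarantees of the general-purpose efficient methods deteriorate exponentially with the strength of the interactions \cite{vmlc,km}. Hardness was known when only sufficient statistics are given \cite{mon,bgs}, for distributions with hidden variables \cite{kearns}, and for producing new samples \cite{rv}. We show, under a standard assumption of pairing-based cryptography, that the energy function of a fully observed Ising model cannot be learned efficiently. One repulsive pattern with exponentially large components is enough.

The paper is organized in the following way. Section \ref{main} contains the definitions and the results, and can be read on its own. In Section \ref{exp} we expand the partition function of a model with several repulsive patterns. In Section \ref{hide} we show how all of them but one can be erased from the data. The threshold is established in Section \ref{size}, and very strong patterns are treated in Section \ref{strong}. Open questions are listed in Section \ref{conc}.

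\section{Definitions and main results}\label{main}

\subsection{Hopfield model with one repulsive pattern}

Configurations $\sigma\in\{-1,1\}^N$ have probability proportional to $e^{-E(\sigma)}$, with
\begin{equation}\label{energy}
E(\sigma)=\frac1{2N}\Big(\sum_{i=1}^N\hat\xi_i\sigma_i\Big)^2 .
\end{equation}
We fix $0<a<1$ and write $\hat\xi=N^{(1+a)/2}\,w$, where $w$ is a unit vector. The mean squared component of $\hat\xi$ is then $N^a$, and the Gibbs distribution is
\begin{equation}\label{Pw}
P_w(\sigma)\propto\exp\Big(-\frac{(w\cdot\sigma)^2}{2\tau^2}\Big),\qquad \tau=N^{-a/2}.
\end{equation}
We also fix $\kappa>0$. The \emph{quantized prior} is $w=z/|z|$, where the $z_i$ are independent integers with
\begin{equation}\label{prior}
\Pr(z_i=n)\propto e^{-\pi n^2/s^2},\qquad s=N^\kappa .
\end{equation}
On the exponentially unlikely event $z=0$ we choose $w$ arbitrarily. With high probability all the couplings $J_{ij}=-\hat\xi_i\hat\xi_j/N$ are $O(N^{a-1}\log N)$. We are thus in the regime $\hat\xi_i\ll\sqrt N$ considered in \cite{cms}.

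The data are $B$ independent configurations $\sigma^1,\dots,\sigma^B$ drawn from $P_w$. An estimator returns a unit vector $\hat w$, and its quality is the squared overlap $(\hat w\cdot w)^2$.

\subsection{Lattice problems}\label{lattice}

Given a basis of a lattice in dimension $d$, GapSVP asks for an approximation of the length of the shortest nonzero vector. SIVP asks for $d$ linearly independent lattice vectors of approximately minimal length. A standard assumption of lattice cryptography is that no polynomial-time quantum algorithm solves these problems on all lattices within a factor polynomial in $d$ \cite{regev}.

We use this assumption through the following result. For a unit vector $u\in\R^d$, let $H_{u,\beta,\gamma}$ be the distribution on $\R^d$ with density proportional to
\begin{equation}\label{clwe}
e^{-\pi|y|^2}\sum_{n\in\Z}e^{-\pi(n-\gamma\,u\cdot y)^2/\beta^2}.
\end{equation}

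\medskip\noindent\textbf{Theorem (Bruna, Regev, Song and Tang \cite{brst}, Sections 3 and 4).}
\emph{Let $0<\beta<1$ and $\gamma\ge2\sqrt d$, with $\gamma/\beta$ polynomially bounded in $d$. Suppose that a polynomial-time algorithm distinguishes, with vanishing error probability, independent samples of $H_{u,\beta,\gamma}$ with $u$ uniformly random from independent samples of the density $e^{-\pi|y|^2}$. Then GapSVP and SIVP can be solved on every lattice in quantum polynomial time, within a factor $d/\beta$ up to logarithms.}
\medskip

As usual, calculations on real numbers are understood to be carried out with polynomially many digits.

\subsection{The computational threshold}

\begin{theorem}\label{T1}
Fix $0<a<1$ and $\kappa>0$, and draw $w$ from the quantized prior.
\begin{enumerate}
\item[(i)] Suppose that a randomized polynomial-time algorithm, given $B=\lfloor N-N^{2/3}\rfloor$ configurations, achieves
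\[
\E\,(\hat w\cdot w)^2\ge N^{-1/5}
\]
for all large $N$. Then GapSVP and SIVP can be solved on every lattice in quantum polynomial time, within a polynomial factor.
\item[(ii)] If $B=\lfloor\alpha N\rfloor$ with $\alpha>1$, the lowest eigenvector $\hat w$ of $c_{ij}=\frac1B\sum_b\sigma_i^b\sigma_j^b$ satisfies $(\hat w\cdot w)^2\to1$ in probability.
\item[(iii)] If $B=\lfloor\alpha N\rfloor$ with $\alpha>2\kappa/a$, an exhaustive search achieves $(\hat w\cdot w)^2\to1$ in probability.
\end{enumerate}
\end{theorem}

An algorithm may discard data, so (i) covers every fixed $\alpha<1$. When $2\kappa<a$, and under the lattice assumption, the whole interval $2\kappa/a<\alpha<1$ is therefore a hard phase. It ends precisely where PCA starts to work.

\subsection{Sampling the model without knowing the pattern}

The main step is an unconditional statement.

\begin{theorem}\label{T2}
For every $0<a<1$ there are $\delta>0$ and a randomized polynomial-time algorithm with the following property for large $N$. Let $\log^2N\le d\le N^\delta$ and $B\le N-N^{2/3}$. Let $w$ be any unit vector with $\max_iw_i^2\le d/N$, and let $V$ be uniformly random among the $d$-dimensional subspaces of $\R^N$ containing $w$. Given $V$, but not $w$, the algorithm returns $B$ configurations whose joint law, averaged over $V$, is within $N^{-1/4}$ of $P_w^{\otimes B}$ in total variation.
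\end{theorem}

For Gaussian data, a vector planted in a subspace and a negative spike are related by passing to the orthogonal complement; see \cite{bkw,mw}. This does not help with spins, since taking the signs of Gaussian vectors destroys a strong constraint. We instead draw spins that are nearly orthogonal to the whole of $V$. This introduces $d-1$ unwanted repulsive patterns. They are erased by favoring data sets that span a large volume, in the manner of volume sampling \cite{drvw}.

\subsection{Patterns of unrestricted amplitude}\label{sxdh}

The last result uses the symmetric external Diffie--Hellman (SXDH) assumption \cite{gs}. It states that one can generate, in time polynomial in $n$, cyclic groups $G_1,G_2,G_T$ of prime order $q\ge2^n$, generators $g_1,g_2$, and a nondegenerate bilinear map $G_1\times G_2\to G_T$, with two properties.
\begin{itemize}
\item Elements have unique, efficiently recognizable encodings, and all operations are efficient.
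\item For $j=1$ and for $j=2$, no polynomial-time algorithm distinguishes $(g_j^x,g_j^y,g_j^{xy})$ from $(g_j^x,g_j^y,g_j^r)$ with non-negligible advantage, where $x,y,r$ are uniform in $\Z_q$.
\end{itemize}

We say that an algorithm \emph{learns} a class of Ising models if, for every model in the class and with probability at least $0.9$, it turns independent configurations into a circuit computing an energy $\hat E$ whose Gibbs distribution is within $1/4$ of the true one in total variation. The energy $\hat E$ need not be quadratic.

\begin{theorem}\label{T3}
Under SXDH, no algorithm running in time polynomial in $N$ learns the models (\ref{energy}) with $\max_i|\hat\xi_i|\le2^{4N}$. The same holds for zero-field Ising models of arbitrary rank with polynomially bounded couplings.
\end{theorem}

\section{Expansion for a model with several repulsive patterns}\label{exp}

\subsection{Notations}

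In Sections \ref{exp}--\ref{size} and in the Appendix, $N$ is large and $\log^2N\le d\le N^\delta$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^CY$ for an absolute constant $C$. We choose $\delta$ so small that each of the finitely many factors $d^C$ below is less than both $N^{(1-a)/2}$ and $N^{1/20}$. A quantity is \emph{negligible} if it is $O(e^{-cd^2})$ for some $c>0$. It remains negligible after multiplication by $N^{Cd}$.

Let $V$ be a subspace of dimension $j\le d$, with orthogonal projector $\Pi$. We call $V$ \emph{flat} if $\Pi_{ii}\le d^4/N$ for all $i$. The Hopfield model whose repulsive patterns are proportional to an orthonormal basis of $V$ is
\begin{equation}
P_V(\sigma)\propto e^{-|\Pi\sigma|^2/2\tau^2}.
\end{equation}

It is useful to make this soft constraint exact by adding a continuous variable $x\in\R^N$. Put $v=1+\tau^2$ and
\begin{equation}\label{mu}
\mu(\sigma,x)=2^{-N}\,\frac{e^{-|x-\sigma|^2/2\tau^2}}{(2\pi\tau^2)^{N/2}},\qquad
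Z(V)=\sum_\sigma\int_{V^\perp}\mu(\sigma,x)\,dx,\qquad
\zeta(V)=(2\pi v)^{j/2}Z(V).
\end{equation}
Let $\mu_V$ be the probability measure with density $\mu/Z(V)$ on $\{-1,1\}^N\times V^\perp$. Under $\mu_V$ the configuration $\sigma$ has law $P_V$, and
\begin{equation}\label{xg}
x=(1-\Pi)(\sigma+\tau g),
\end{equation}
where $g$ is a standard Gaussian vector independent of $\sigma$. Denoting by $\E_0$ the uniform average over $\sigma$, we have
\begin{equation}\label{E0}
\E_0\,e^{-|\Pi\sigma|^2/2\tau^2}=(\tau^2/v)^{j/2}\,\zeta(V).
\end{equation}
When $V$ is the line spanned by $w$ we write $\mu_w$, $Z(w)$ and $\zeta(w)$.

\subsection{First corrections to the Gaussian approximation}

\begin{lemma}\label{L1}
Let $V$ be flat, and let $\tau$ be any number in $[N^{-a/2},1]$. Let $R$ be an orthogonal projector of rank $m$ with $R\Pi=0$. Under $\mu_V$, set $y=Rx$ and $\Delta=|y|^2-vm$. Then
\begin{align}
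\log\zeta(V)&=-\frac1{4v^2}\sum_i\Pi_{ii}^2+O_\prec(N^{-2}),\label{zeta}\\
\|\E\,yy^T-vR\|&\prec N^{-1},\label{cov}\\
\E\,\Delta&=\frac1v\sum_iR_{ii}\Pi_{ii}+O_\prec(N^{-1}),\label{D1}\\
\E\,\Delta^2&=2v^2m-2\sum_iR_{ii}^2+O_\prec(1).\label{D2}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Write $\Pi=QQ^T$, where $Q$ has $j$ orthonormal columns, and put $\theta=Qt$ for $t\in\R^j$. By (\ref{xg}), $y=R(\sigma+\tau g)$. Let $f$ be one of $1$, $y_iy_l$, $\Delta$, $\Delta^2$, averaged over $g$. This is a polynomial of degree at most four in $\sigma$, with polynomially bounded coefficients. Fourier inversion gives
\begin{equation}\label{fourier}
Z(V)\,\E f=\int\frac{dt}{(2\pi)^j}\;e^{-\tau^2|t|^2/2}\;\E_0\big[e^{\mathrm i\theta\cdot\sigma}f(\sigma)\big].
\end{equation}

We first discard large $t$. If $d<|t|\le\sqrt N/d^2$, flatness gives $|\theta_i|\le1$, so $|\cos\theta_i|\le e^{-\theta_i^2/2}$. A monomial of degree at most four then has $|\E_0[e^{\mathrm i\theta\cdot\sigma}\sigma_{i_1}\cdots]|\le e^{2-|t|^2/2}$. If $|t|>\sqrt N/d^2$, then $\tau|t|\ge d$, and we use the Gaussian factor in (\ref{fourier}). Both regions are negligible.

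For $|t|\le d$ we have $\theta_i^2\prec1/N$, and
\begin{equation}
e^{-\tau^2|t|^2/2}\prod_i\cos\theta_i
=e^{-v|t|^2/2}\Big(1-\frac1{12}\sum_i\theta_i^4+O_\prec(N^{-2})\Big).
\end{equation}
Under the normalized weight $e^{-v|t|^2/2}$, the variable $\theta_i$ is Gaussian with variance $\Pi_{ii}/v$. Taking $f=1$ proves (\ref{zeta}).

After division by $\prod_i\cos\theta_i$, the last factor in (\ref{fourier}) is an average under a complex product measure. Under that measure the first four cumulants of $\sigma_i+\tau g_i$ are
\[
M_i=\mathrm i\tan\theta_i,\qquad v_i=v+\tan^2\theta_i,\qquad
c_{3,i}=O(|\theta_i|),\qquad c_{4,i}=-2+O(\theta_i^2).
\]
Since $R\theta=0$, we have $|RM|^2\le\sum_i(\tan\theta_i-\theta_i)^2\prec N^{-2}$. The average of $yy^T$ is
\[
R\,\mathrm{diag}(v_i)\,R+(RM)(RM)^T .
\]
It equals $vR+O_\prec(1/N)$ in operator norm, and its trace is $vm+\sum_iR_{ii}\theta_i^2+O_\prec(1/N)$. The variance of $y^Ty$ is
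\[
2\sum_{i,l}R_{il}^2v_iv_l+\sum_iR_{ii}^2c_{4,i}+4\sum_i(RM)_i^2v_i+4\sum_i(RM)_iR_{ii}c_{3,i}
=2v^2m-2\sum_iR_{ii}^2+O_\prec(1).
\]
Integrating over $t$ gives (\ref{cov})--(\ref{D2}). \hfill$\square$

\subsection{Large deviations}\label{tails}

By (\ref{E0}) and (\ref{zeta}), for flat $V$,
\begin{equation}\label{dens}
2^NP_V(\sigma)\le2\,(v/\tau^2)^{j/2}\,e^{-|\Pi\sigma|^2/2\tau^2}\le N^d .
\end{equation}
Events that are negligible for independent uniform spins are thus negligible under $P_V$.

We recall the Hanson--Wright inequality \cite{hw}. If $X$ has independent, centered, uniformly sub-Gaussian coordinates, then $X^TAX$ deviates from its mean by more than $t$ with probability at most $2\exp[-c\min(t^2/\|A\|_F^2,\,t/\|A\|)]$. Together with the sub-Gaussian bound on linear forms, it shows that under $\mu_V$
\begin{equation}\label{good}
|\Delta|\le d^2\sqrt m\qquad\text{and}\qquad\max_i|y_i|\le d
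\end{equation}
outside a negligible event. Moments of $|y|$ of order $O(d)$ are at most $N^{Cd}$. By the Cauchy--Schwarz inequality, the exceptional event contributes negligibly to each of them.

\section{Erasing the unwanted patterns}\label{hide}

This Section proves Theorem \ref{T2}. We write $V=\R w\oplus V'$, where $V'$ is a uniformly random $(d-1)$-dimensional subspace of $w^\perp$, and we set $k=(d-1)/2$.

\subsection{The sequential procedure}\label{proc}

We draw pairs $(\sigma^b,x^b)$ one after the other. Let $R_b$ project onto the orthogonal complement of $V+\mathrm{span}(x^1,\dots,x^{b-1})$. Its rank is almost surely
\[
m_b=N-d-b+1\ge N^{2/3}/2 .
\]
Given the past, the next pair has density
\begin{equation}\label{step}
\frac1{n_b}\,\mu(\sigma,x)\,|R_bx|^{d-1}\quad\text{on }\{-1,1\}^N\times V^\perp,
\qquad n_b=Z(V)\;\E_{\mu_V}|R_bx|^{d-1}.
\end{equation}
This rule does not involve $w$. We call $\mathcal Q_w$ the resulting joint law of $V$ and of the $B$ pairs.

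For flat $V$, step (\ref{step}) can be carried out in polynomial time with negligible error. Lemma \ref{L2} in the Appendix samples $\sigma$ from $P_V$, and (\ref{xg}) gives $x$. We accept the pair with probability $\min\{1,\frac12(|R_bx|^2/vm_b)^k\}$. On the event (\ref{good}),
\begin{equation}\label{weight}
(|R_bx|^2/vm_b)^k=1+O_\prec(m_b^{-1/2}).
\end{equation}
The truncation therefore has a negligible effect, and about half of the trials are accepted. We stop with an arbitrary output after $N$ unsuccessful trials, so the running time is polynomial for every $V$.

\subsection{An exact formula for the likelihood ratio}

We compare $\mathcal Q_w$ with the following law $\mathcal F_w$. First draw $B$ independent pairs from $\mu_w$. Then draw $V'$ uniformly among the $(d-1)$-dimensional subspaces orthogonal to $w,x^1,\dots,x^B$. Under $\mathcal F_w$ the configurations have exactly the law $P_w^{\otimes B}$. We will prove that
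\begin{equation}\label{TV}
\mathrm{TV}(\mathcal Q_w,\mathcal F_w)\prec N^{-1/3}.
\end{equation}

Let $\vol(x)=\det(x^b\cdot x^{b'})^{1/2}$ be the volume spanned by $x=(x^1,\dots,x^B)$. For vectors in $V^\perp$ it equals $\prod_b|R_bx^b|$. We need a form of the Blaschke--Petkantschin formula \cite{sw}: for $f\ge0$,
\begin{equation}\label{BP}
\E_{V'}\int_{(V^\perp)^B}f(x,V')\,\vol(x)^{d-1}\,dx
=K\int_{(w^\perp)^B}\E_{V'\perp w,x}\,f(x,V')\,dx ,
\end{equation}
where $K$ does not depend on $f$.

To check (\ref{BP}), multiply both measures by $e^{-\sum_b|x^b|^2/2}$. Both are invariant under the orthogonal group of $w^\perp$. This group acts transitively on the pairs $(x,V')$ with $x\perp V'$ and a given nonsingular Gram matrix $W=(x^b\cdot x^{b'})$. It is thus enough to compare the laws of $W$. For $B$ standard Gaussian vectors in dimension $n\ge B$, the density of $W$ is proportional to $(\det W)^{(n-B-1)/2}e^{-\tr W/2}$. The factor $\vol(x)^{d-1}$ changes $n=N-d$ into $n=N-1$, which proves the formula.

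To find $K$ we take for $f$ a product of $N$-dimensional centered Gaussian densities of variance $v$. This gives
\begin{equation}
K=\prod_b\sqrt{2\pi v}\;n_b^G,\qquad n_b^G=(2\pi v)^{-d/2}\;\E\,(v\chi^2_{m_b})^k ,
\end{equation}
where $\chi^2_m$ is a chi-square variable with $m$ degrees of freedom. Applying (\ref{BP}) to $\prod_b\mu(\sigma^b,x^b)$ times a test function, we obtain
\begin{equation}\label{LR}
\frac{d\mathcal F_w}{d\mathcal Q_w}=\prod_{b=1}^B\frac{n_b}{n_b^G\,\zeta(w)} .
\end{equation}

For Gaussian spins every factor in (\ref{LR}) would equal one. For binary spins each factor receives corrections of order $d^2/N$, and there are up to about $N$ factors. We must show that these corrections cancel.

\subsection{Expansion of the normalizations}

Assume that $V$ is flat, and drop the index $b$ from $R$ and $m$. By Taylor's formula and Section \ref{tails},
\begin{equation}
\E_{\mu_V}\Big(1+\frac\Delta{vm}\Big)^k
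=1+\frac{k\,\E\Delta}{vm}+\frac{k(k-1)\,\E\Delta^2}{2v^2m^2}+O_\prec(m^{-3/2}).
\end{equation}
In the same way, $\E(\chi_m^2/m)^k=1+k(k-1)/m+O_\prec(m^{-3/2})$. We introduce the weights $\rho_i=R_{ii}/m$, which sum to one. Lemma \ref{L1} gives
\begin{equation}\label{nb}
\log\frac{n_b}{n_b^G\,\zeta(w)}
=\frac1{v^2}\Big[-\frac14\sum_i\big(\Pi_{ii}^2-w_i^4\big)+k\sum_i\rho_i\Pi_{ii}-k(k-1)\sum_i\rho_i^2\Big]+O_\prec(m^{-3/2}).
\end{equation}
We now evaluate the three sums under $\mathcal Q_w$. The estimates below hold simultaneously with probability $1-O(N^{-2})$.

\subsection{Cancellation of the first corrections}

We start with $\Pi$. Realize $V'$ as the column span of $\tilde G=(1-ww^T)G$, where $G$ is a standard Gaussian $N\times(d-1)$ matrix with rows $G_i$. We have $|G_i|^2\le Cd$ for all $i$. The rows of $\tilde G$ differ from those of $G$ by $O_\prec(N^{-1/2})$, and $\tilde G^T\tilde G=N(1+O_\prec(N^{-1/2}))$ in operator norm. Hence
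\[
\Pi_{ii}=w_i^2+\frac{|G_i|^2}N+O_\prec(N^{-3/2}),
\]
and $V$ is flat. The $|G_i|^2$ are independent, with mean $d-1$ and second moment $d^2-1$. Hoeffding's inequality, after truncation, gives
\begin{equation}\label{sumPi}
\sum_i\big(\Pi_{ii}^2-w_i^4\big)=\frac{(d-1)(d+3)}N+O_\prec(N^{-3/2}).
\end{equation}

We next follow the weights $\rho_i$, for a fixed flat $V$. Initially,
\[
\rho_i=\frac{1-\Pi_{ii}}{N-d}=\frac1N+O_\prec(N^{-2}).
\]
One step replaces $R$ with $R-yy^T/|y|^2$, where $y=Rx^b$. The weight $\rho_i$ thus changes by
\begin{equation}\label{incr}
\frac1{m-1}\Big(\rho_i-\frac{y_i^2}{|y|^2}\Big).
\end{equation}
On the event (\ref{good}) this increment is $O_\prec(m^{-2})$. On the same event, both $|y|^2/vm$ and the density of (\ref{step}) with respect to $\mu_V$ are $1+O_\prec(m^{-1/2})$. Using (\ref{cov}), we find that the conditional mean of $y_i^2/|y|^2$ is $\rho_i+O_\prec(m^{-3/2})$. The conditional mean of (\ref{incr}) is therefore $O_\prec(m^{-5/2})$.

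Set the increments to zero on the negligible exceptional events, and apply Azuma's inequality for each $i$ and each $b$. When the rank has decreased to $m$, the accumulated drift and the martingale part are both $O_\prec(m^{-3/2})$. Hence $\rho_i=1/N+O_\prec(m^{-3/2})$. Since $\sum_i\Pi_{ii}=d$ and $\sum_i\rho_i=1$,
\begin{equation}\label{sumrho}
\sum_i\rho_i\Pi_{ii}=\frac dN+O_\prec(m^{-3/2}),\qquad
\sum_i\rho_i^2=\frac1N+O_\prec(Nm^{-3}).
\end{equation}

We insert (\ref{sumPi}) and (\ref{sumrho}) in (\ref{nb}). The terms in $1/N$ add up to
\begin{equation}
\frac{d-1}{4v^2N}\,\big[-(d+3)+2d-(d-3)\big]=0 .
\end{equation}
The logarithm of (\ref{LR}) is consequently
\[
O_\prec\Big(\sum_{m\ge N^{2/3}/2}\big(m^{-3/2}+Nm^{-3}\big)\Big)=O_\prec(N^{-1/3}).
\]
As $\mathrm{TV}(\mathcal Q_w,\mathcal F_w)=\E_{\mathcal Q_w}(1-d\mathcal F_w/d\mathcal Q_w)_+$, this proves (\ref{TV}).

Adding the errors of Section \ref{proc} and the probability that $V$ is not flat, we conclude that the joint law of $V$ and of the pairs actually produced is within $N^{-1/4}$ of $\mathcal F_w$. Theorem \ref{T2} follows. \hfill$\square$

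\section{Number of configurations needed for the inference}\label{size}

We now prove the three parts of Theorem \ref{T1}. Standard sub-Gaussian estimates show that $\max_iw_i^2\le C\log N/N$ with probability $1-O(N^{-2})$, both under the quantized prior and for $w$ uniform on the sphere.

\subsection{Fewer configurations than spins}

Assume that an estimator as in Theorem \ref{T1}(i) exists. Given the dimension $d$, set
\[
N=d^{\,r},\qquad \beta=N^{-6},\qquad \gamma=\sqrt{s^2-\beta^2},
\]
where $r$ is a fixed integer larger than $1/\delta$ and $1/\kappa$. Then $\gamma\ge2\sqrt d$ for large $d$, and $\gamma/\beta$ is polynomial in $d$.

We take $N$ samples of the unknown distribution of Section \ref{lattice} as the rows of an $N\times d$ matrix $Y$. Let $V$ be its column span. We run the algorithm of Theorem \ref{T2} on $V$, give the configurations to the estimator, and compute
\begin{equation}
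T=|\Pi\hat w|^2\in[0,1].
\end{equation}

\subsubsection{Samples with a hidden direction}

Suppose that the rows are drawn from $H_{u,\beta,\gamma}$. Completing the square in (\ref{clwe}) shows that
\[
\frac{s^2}\gamma\,Yu=z+e ,
\]
where $z$ has the law (\ref{prior}) and the $e_i$ are independent centered Gaussians with standard deviation at most $\beta$. The restriction of $Y$ to $u^\perp$ is an independent Gaussian matrix. Thus $V$ is uniform among the subspaces containing $\tilde w=(z+e)/|z+e|$.

With probability $1-O(N^{-2})$, Theorem \ref{T2} applies to $\tilde w$, and $|\tilde w-w|\le2N^{-5}$ for $w=z/|z|$. The energies of $P_w$ and $P_{\tilde w}$ then differ by at most $2N^{-3}$ on every configuration, so their $B$-fold products are $O(N^{-2})$ apart. Since $T\ge(\hat w\cdot\tilde w)^2$,
\begin{equation}\label{planted}
\E\,T\ge N^{-1/5}-2N^{-1/4}.
\end{equation}
This holds for every $u$.

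\subsubsection{Gaussian samples}

Now $V$ is a uniformly random subspace. For the analysis only, draw $w$ uniformly on the unit sphere of $V$, independently of the run of the algorithm given $V$. Let $\Pi'=\Pi-ww^T$. Then $\E(\hat w\cdot w)^2=\E T/d$, that is,
\[
\Big(1-\frac1d\Big)\E\,T=\E\,|\Pi'\hat w|^2 .
\]
The vector $w$ is uniform on the sphere of $\R^N$, and $V$ is uniform among the subspaces containing it. We may therefore replace the joint law with $\mathcal F_w$, at a cost $N^{-1/4}+O(N^{-2})$.

Under $\mathcal F_w$, and given $w$ and all the pairs, $V'$ is uniform in a space of dimension $N-1-B$. Hence $\E|\Pi'\hat w|^2\le(d-1)/(N-1-B)$ under that law, and
\begin{equation}\label{null}
\E\,T\le2N^{-1/4}.
\end{equation}

We repeat the experiment $N$ times with fresh samples, and compare the average of $T$ with $\frac12N^{-1/5}$. By (\ref{planted}), (\ref{null}) and Hoeffding's inequality, this test has vanishing error probability. The theorem quoted in Section \ref{lattice} gives part (i). \hfill$\square$

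\subsection{More configurations than spins}

In the remainder of this Section $d=\lceil\log^2N\rceil$, so that $\prec$ hides powers of $\log N$ only. We fix $w$ with $\max_iw_i^2\le d/N$. The statements below hold with probability tending to one. Let $X$ be the matrix with rows $\sigma^b$. By (\ref{dens}),
\begin{equation}\label{along}
\max_b|w\cdot\sigma^b|\le d\tau,\qquad\text{so that}\qquad |Xw|^2\prec N^{1-a}.
\end{equation}
We must bound $|Xe|$ from below for unit vectors $e\perp w$. Split $X$ into a block $X'$ of $B'=\lfloor(1+\alpha)N/2\rfloor$ rows and the remaining block $X''$. Put
\[
A=X'^TX',\qquad \ell=N^{1-a/2},\qquad
p_b=(\sigma^b)^T\big(A-\sigma^b(\sigma^b)^T+\ell\big)^{-1}\sigma^b\quad(b\le B').
\]
The Hanson--Wright inequality and (\ref{dens}) give $p_b\ge\tr(A+\ell)^{-1}-O_\prec(\sqrt N/\ell)$, and the error tends to zero. By the Sherman--Morrison formula,
\[
\sum_{b\le B'}\frac{p_b}{1+p_b}=\tr A(A+\ell)^{-1}\le N .
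\]
As $B'/N$ stays above a constant larger than one, $\tr(A+\ell)^{-1}=O(1)$. So $A$ has $O(\ell)$ eigenvalues below $\ell$. By interlacing, so does its compression to $w^\perp$. Let $F\subset w^\perp$ be the span of the corresponding eigenvectors of this compression. Writing $e=e_1+e_2$ with $e_1\in F$ and $e_2\perp F$, we have
\begin{equation}\label{block1}
|X'e|^2\ge\ell\,|e_2|^2 .
\end{equation}

The rows of $X''$ are independent of $F$. By (\ref{cov}) their covariance on $w^\perp$ is $1+o(1)$ in operator norm. Their squared projections on $F$ are $O_\prec(\ell)$ outside a negligible event, by Hanson--Wright again, and we truncate them accordingly.

We use the matrix Chernoff bounds \cite{tropp}. Consider a sum of independent positive semidefinite matrices of norm at most $L$, in dimension at most $N$, whose mean has its spectrum in $[\mu_-,\mu_+]$. The sum is at least $\mu_-/2$ except with probability $Ne^{-\mu_-/8L}$, and at most $C(\mu_++L\log N)$ except with probability $1/N$. Applied on $F$ and on $w^\perp$, these bounds give, uniformly in $e$,
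\begin{equation}\label{block2}
|X''e_1|^2\ge cN|e_1|^2,\qquad |X''e_2|^2\le CN\log N\,|e_2|^2 .
\end{equation}
We use (\ref{block1}) if $|e_2|\ge1/d$ and (\ref{block2}) otherwise. In both cases $|Xe|^2\ge\ell/d^2$.

The lowest eigenvector $\hat w=w\cos\phi+e\sin\phi$ satisfies $|X\hat w|\le|Xw|$. Therefore $|\sin\phi|\,|Xe|\le2|Xw|$, and $\sin^2\phi\prec N^{-a/2}$. This proves part (ii). \hfill$\square$

\subsection{Exhaustive search}

The candidates are the vectors $w'=z'/|z'|$ with $z'\in\Z^N\setminus\{0\}$, $\max_i|z'_i|\le sd$ and $\max_iw_i'^2\le d/N$. There are at most $(3sd)^N$ of them. We return any candidate such that $|w'\cdot\sigma^b|\le d\tau$ for all $b$. With probability tending to one the true $w$ is a candidate, and it passes this test by (\ref{along}).

Consider a candidate whose angle $\phi$ with $w$ satisfies $|\sin\phi|\ge1/d$. The plane $V=\mathrm{span}(w,w')$ is flat. If both $|w\cdot\sigma|$ and $|w'\cdot\sigma|$ are at most $d\tau$, then $|\Pi\sigma|\le\tau'=3d^2\tau$. Equations (\ref{E0}) and (\ref{zeta}), with $\tau'$ in place of $\tau$, show that this has probability $O(\tau'^2)$ for uniform spins. By (\ref{dens}) for the line spanned by $w$,
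\[
P_w\big(|w'\cdot\sigma|\le d\tau\big)\prec\tau .
\]
The expected number of such candidates passing the test is thus at most
\[
\exp\big[\big(\kappa-\alpha a/2+o(1)\big)N\log N\big].
\]
It tends to zero when $\alpha>2\kappa/a$, which proves part (iii). \hfill$\square$

\section{Case of a very strong pattern}\label{strong}

We finally prove Theorem \ref{T3}. Suppose that a distribution has two states of equal weight, one of which is a single configuration up to a global flip. Any accurate energy function then reveals the entropy of the other state. We build a state whose members can be recognized, and whose entropy cannot be estimated from samples.

\subsection{A set of hidden size}

We use the rank-hiding technique familiar in pairing-based cryptography \cite{nr,gs,cllww}. Write $[x]_j=g_j^x$, entrywise for vectors and matrices. For $A\in\Z_q^{2\times3}$ let
\begin{equation}
S_A=\{[x]_1:\ x\in\Z_q^3,\ Ax=0\}.
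\end{equation}
Given $[A]_2$, membership in $S_A$ can be tested with the bilinear map.

Let $(D,D')$ be a uniformly random pair of orthogonal lines in $\Z_q^3$. We consider three laws for $[A]_2$ and polynomially many samples $[x]_1$. Given the lines, the rows of $A$ and the vectors $x$ are independent and uniform in the following spaces:
\begin{center}
\begin{tabular}{c|c|c}
law & rows of $A$ & samples $x$\\ \hline
I & $D^\perp$ & $D$\\
II & $D'$ & $D$\\
III & $D'$ & $D'^\perp$
\end{tabular}
\end{center}

These laws are computationally indistinguishable. Indeed, from a triple $([x]_j,[y]_j,[r]_j)$ one can form, in the exponent, any number of random linear combinations of $(1,x)$ and $(y,r)$. Up to an error $O(1/q)$, they are uniform on a random line of $\Z_q^2$ if $r=xy$, and uniform on $\Z_q^2$ if $r$ is random. To compare I with II, we draw $D$ ourselves, identify $\Z_q^2$ with $D^\perp$, and use SXDH in $G_2$. To compare II with III, we draw $D'$ ourselves, identify $\Z_q^2$ with $D'^\perp$, and use SXDH in $G_1$.

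Except with probability $O(1/q)$, the samples are uniform in $S_A$ under both I and III. Under I we have $|S_A|=q$, and under III we have $|S_A|=q^2$.

\subsection{Encoding into one repulsive pattern}

From $[A]_2$ we build a polynomial-size circuit of NAND gates, whose input is a bit $t$ and a string. It accepts if $t=0$ and the string is null, or if $t=1$ and the string encodes an element of $S_A$.

To a gate with inputs $x_1,x_2$ and output $x_3$ we attach a new bit $x_4$ and the equation
\[
x_1+x_2+2x_3-x_4-2=0 .
\]
Over $\{0,1\}$ it determines $x_3=\mathrm{NAND}(x_1,x_2)$ and $x_4$ uniquely. We add the equation stating that the circuit accepts. This gives affine equations $L_j(x)=0$, $j\ge1$, with $|L_j|\le3$, whose solutions are in bijection with the accepted inputs.

We introduce a spin $\sigma_0$ and write each bit as $x_i=(1+\sigma_0\sigma_i)/2$. Let $N$ be the total number of spins. For any affine function $L$, the product $\sigma_0L(x)$ is linear in $\sigma$. Merging the equations as in Karp's reduction to the knapsack problem \cite{karp}, we define
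\begin{equation}\label{bigE}
E(\sigma)=\frac12\Big(N\sum_{j\ge1}8^jL_j(x)+t\sqrt{2\log|S_A|}\Big)^2 .
\end{equation}
This energy has the form (\ref{energy}), with $|\hat\xi_i|\le2^{4N}$.

A solution has energy $t\log|S_A|$. If some $L_j$ is nonzero, the sum in (\ref{bigE}) is a nonzero multiple of $8$, and $E\ge N^2$ because $|S_A|\le2^N$. Up to an exponentially small error, the Gibbs distribution is therefore the following. The global sign is uniform. With probability $1/2$ the bits form the solution $x^0$ with $t=0$. Otherwise they form the solution attached to a uniform element of $S_A$.

Such configurations can be produced from $[A]_2$ and the samples, without knowing $|S_A|$. The same description holds for the energy $N\sum_jL_j^2+t\log|S_A|$, which has zero fields and polynomially bounded couplings.

\subsection{Reading the entropy from the inferred energy}

Suppose that a learner exists for either class, and give it these configurations. Let $\hat p(x)$ be the probability of the bit string $x$, that is, of a pair $\pm\sigma$, under the inferred energy. Ratios of such probabilities can be approximated without the partition function. We take the solution $x$ attached to one fresh sample, and accept if
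\[
\hat p(x)/\hat p(x^0)\ge q^{-3/2}.
\]

Assume that the learner succeeds. Under I, let $f$ be the fraction of $S_A$ on which $\hat p<1/(16q)$. The bound on total variation gives $(\frac12-\frac1{16})f\le\frac14+o(1)$. Hence $f\le\frac47+o(1)$, and we accept with probability at least $\frac37-o(1)$. Under III we have $\hat p(x^0)\ge\frac15$, so at most $5q^{3/2}$ of the $q^2$ elements are accepted.

The learner succeeds with probability at least $0.9-o(1)$ under both laws. The test thus accepts with probability at least $0.38$ under I, and at most $0.1+o(1)$ under III. This contradicts SXDH. \hfill$\square$

\section{Conclusion}\label{conc}

We have shown that the failure of PCA on a strong, undersampled repulsive pattern is not specific to PCA. For the quantized prior, and if worst-case lattice problems are hard for quantum computers, no efficient algorithm works with $\alpha N$ configurations for $\alpha<1$. The data nevertheless determine the direction of the pattern down to $\alpha=2\kappa/a$. Under SXDH, a repulsive pattern with exponentially large components makes the energy function impossible to learn efficiently at any polynomial sample size.

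Several questions remain. Theorem \ref{T1} requires both the amplitude and the number of quantization levels to grow as powers of $N$, however small. It says nothing about patterns with $\pm1$ components or with bounded amplitude. Theorem \ref{T2}, on the other hand, holds for any delocalized pattern. It can be used with any other prior that is hard to find in a random subspace of dimension $N^\delta$. It would also be interesting to base Theorem \ref{T3} on lattice problems, and to treat Potts variables, for which the undersampled regime is common in the analysis of protein families.

\appendix
\section{Sampling with several strong repulsive patterns}

\begin{lemma}\label{L2}
For a flat subspace $V$ of dimension $d$, the distribution $P_V$ can be sampled in polynomial time, with negligible error in total variation.
\end{lemma}

\noindent\emph{Proof.}
We draw the spins one by one, treating those not yet drawn as Gaussian, and correct the result by rejection. Let $q_i\in\R^d$ be the rows of $Q$, where $\Pi=QQ^T$ and $Q^TQ=1$. Define
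\[
S_i=\sum_{l\le i}\sigma_lq_l,\qquad C_i=\tau^2+\sum_{l>i}q_lq_l^T ,
\]
and let $h_i$ be the centered Gaussian density with covariance $C_i$. We choose $\sigma_i=\pm1$ with probability proportional to $h_i(S_{i-1}\pm q_i)$, and set
\[
\nu_i=\frac{h_i(S_{i-1}+q_i)+h_i(S_{i-1}-q_i)}{2\,h_{i-1}(S_{i-1})}.
\]
Since $C_0=v$ and $C_N=\tau^2$, the probability of proposing $\sigma$ is
\begin{equation}\label{prop}
\frac{2^{-N}h_N(S_N)}{h_0(0)\prod_i\nu_i}=\frac{\zeta(V)\,P_V(\sigma)}{\prod_i\nu_i}.
\end{equation}

Call $\sigma$ regular if $S_i^TC_i^{-1}S_i\le d^2$ for all $i$. For any $\lambda\in\R^d$ we have $e^{-|S_N|^2/2\tau^2}\le e^{-\lambda\cdot S_N+\tau^2|\lambda|^2/2}$. We average over the last $N-i$ spins, use $\cosh t\le e^{t^2/2}$, and choose $\lambda=C_i^{-1}S_i$. This gives
\[
\E_0\big[e^{-|S_N|^2/2\tau^2}\,\big|\,\sigma_1,\dots,\sigma_i\big]\le e^{-S_i^TC_i^{-1}S_i/2}.
\]
By (\ref{dens}), irregular configurations are negligible under $P_V$.

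Put $\eta_i=q_i^TC_i^{-1}q_i$ and $r_i=q_i^TC_i^{-1}S_{i-1}$. The Sherman--Morrison formula gives
\[
\log\nu_i=\tfrac12\big[\log(1+\eta_i)-\eta_i\big]+\log\cosh r_i-\frac{r_i^2}{2(1+\eta_i)}.
\]
By flatness, $\eta_i\le\Pi_{ii}/\tau^2\prec N^{a-1}$. For regular $\sigma$ we have $|r_i|\le d\sqrt{\eta_i}+\eta_i$, so $\log\nu_i\prec\eta_i^2$. Moreover,
\[
\sum_i\log(1+\eta_i)=\log\frac{\det C_0}{\det C_N}=d\log\frac v{\tau^2}\prec1 .
\]
Hence $\sum_i|\log\nu_i|\prec N^{a-1}$, and $\prod_i\nu_i=1+o(1)$ uniformly over regular configurations.

We reject irregular proposals, and accept regular ones with probability $\frac12\prod_i\nu_i$. By (\ref{prop}) an accepted configuration has the law $P_V$ conditioned on regularity. A trial is accepted with probability $\frac12+o(1)$, so $N$ trials suffice except with negligible probability. \hfill$\square$

\end{document}
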